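# Generalized Measurement Models by Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Scheines (2004) showed that tetrad constraints reveal which observed variables cannot share a hidden parent or cause one another, even when the hidden variables are related nonlinearly. We give a short proof of their theorem. Differentiating a tetrad constraint in one edge coefficient replaces a variable by one of its ancestors. Two such replacements do the work of both the polynomial expansions and the Tetrad Representation Theorem in the original argument. We prove the theorem as stated, for the whole equivalence class of measurement models. We also prove it for the generating graph under two side conditions, neither of which can simply be dropped.

**Keywords:** Causal discovery, latent variables, measurement models, tetrad constraints

## 1 Introduction

A questionnaire is informative only if we know what its items measure. Two answers may be correlated because they reflect the same trait, because they reflect related traits, or because one answer influences the other. The algorithm FindPattern of Silva and Scheines (2004), a report we cite as GMM, rules out some of these explanations using covariances alone. Its correctness, GMM Theorem 4, is the main result of that report.

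The goal of this paper is a simpler proof. Suppose that $\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$ for all parameter values. Suppose also that a node $W$ has one child that leads, among the four variables, only to $A$, and another that leads only to $C$. Differentiating in the two edge coefficients gives

$$\sigma_{WW}\sigma_{BD}=\sigma_{WD}\sigma_{BW},$$

which says that $\rho_{BD.W}=0$. Taking $W$ to be a lowest observed common ancestor proves the claim about ancestors. Taking $W$ to be a common latent parent leads to the claim about parents. No outside theorem on graphical models is needed.

The remaining sections are these:

- **Section 2: Related work** describes earlier proofs and what we borrow from them;
- **Section 3: Problem statement and assumptions** fixes the models and notation;
- **Section 4: Learning measurement models** states the lemmas and the main theorem, which are proved in Appendix A;
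- **Section 5: Purification** treats the companion result, GMM Theorem 5;
- **Section 6: Discussion and future work** summarizes the simplification.

## 2 Related work

For linear models the standard tool is the Tetrad Representation Theorem (Spirtes et al., 2000). Sullivant (2008) shortened its proof, and Sullivant et al. (2010) generalized it to trek separation. These results let the parameters among the latents vary, so they do not cover an arbitrary fixed latent distribution. Spirtes (2013) shows that trek separation still bounds ranks in partly nonlinear models. His converse, however, does not concern a fixed latent distribution.

The identification rules were developed further by Silva and Scheines (2005) and Silva (2005), and for linear models by Silva et al. (2006). To our knowledge, these treatments also rest on polynomial expansion or on the Tetrad Representation Theorem. As we recall it, the 2006 paper adds to rule CS2 hypotheses of the kind in our Lemma 7(i). That repair belongs to its authors.

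The closest work is GMM itself. Its Lemma 2 extracts the coefficient of one edge from a tetrad constraint, and is essentially the case $Z=A$ of our Lemma 1. GMM also tracks error variances and deletes edges, as we do. The plan of proving CS1 by showing that a common parent separates the relevant pairs appears in Silva et al. (2003). Our contribution is to substitute at an edge arbitrarily far above the variable, to do so at a lowest common ancestor, and to base all three rules on the resulting rank-one matrix.

## 3 Problem statement and assumptions

**Definition 1 (Latent variable graph)** *This is a finite directed graph on observed and latent nodes in which every observed node has a latent parent, has no latent child, and lies on no cycle. Deleting the edges between latents leaves its measurement model.*

Every node counts as its own ancestor. Two observed nodes are *disjoint* if they have no common observed ancestor. In particular, neither is then an ancestor of the other.

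### 3.1 Parameterization

A node $Z$ is *linear* if it is modeled as

$$Z=\sum_{P\to Z}\lambda_{PZ}P+\epsilon_Z,\qquad \operatorname{var}(\epsilon_Z)=\omega_Z>0,$$

with mutually uncorrelated errors. There are two kinds of model.

- In a *semilinear model* the linear nodes are the observed ones. The latents have any fixed distribution with finite positive variances, and are uncorrelated with the errors.
- In a *linear model* the graph is acyclic and every node is linear.

In both cases each covariance $\sigma_{UV}$ is a polynomial in the parameters $\lambda,\omega$. **In statements about a model, $=$ and $\neq$ compare polynomials.** A model is *fully correlated* if $\sigma_{KL}\neq0$ for all latents $K,L$.

### 3.2 Tetrad classes

We write $AB\mid CD$ for the tetrad constraint $\sigma_{AC}\sigma_{BD}=\sigma_{AD}\sigma_{BC}$. Its *sides* are $\{A,B\}$ and $\{C,D\}$, and its four *cross pairs* take one node from each side.

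A set of observed nodes is *regular* if $\sigma_{UV}\neq0$ and $\rho_{UV.Z}\neq0$ for all distinct members $U,V$ and every other observed node $Z$. A *quartet* is a regular set of four nodes satisfying all three tetrad constraints.

Let $\Sigma$ be an observed covariance matrix. Let $\mathcal C$ consist of its tetrad constraints, vanishing correlations and vanishing partial correlations. A model *realizes* $\Sigma$ if the constraints of these kinds that it satisfies identically are exactly those in $\mathcal C$. This covers two situations.

- **The generating graph.** A nonzero polynomial vanishes on a null set. So, for almost all parameter values, a model realizes its own covariance matrix. For linear models this is the faithfulness that GMM assumes.
- **The equivalence class.** The class $M(\mathcal C)$ consists of the measurement models that entail exactly $\mathcal C$, where entailment ranges over all latent distributions and all parameters. Take a member and join its latents by a complete acyclic graph. In the resulting *saturated* linear model, the latent covariance matrix ranges over all positive definite matrices, which are dense among covariance matrices. This model therefore realizes $\Sigma$, and it is fully correlated.

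**Definition 2 (Generalized measurement pattern)** *This is a graph with directed edges from latents to observed nodes and undirected edges between observed nodes, in which each observed node has a parent. Any two of its observed nodes must satisfy the following in every member of $M(\mathcal C)$:*

*(P1) if they have no common parent in the pattern, they have no common latent parent;*

*(P2) if no undirected edge joins them in the pattern, neither is an ancestor of the other.*

## 4 Learning measurement models

The lemmas hold for both kinds of model unless we say otherwise.

### 4.1 Substitution

**Lemma 1** *Suppose $AB\mid CD$, where the nodes may be latent and need not be distinct. Let $P\to Z$ be an edge into a linear node that is an ancestor of $A$ but not of $B$, $C$ or $D$. Then $PB\mid CD$.*

A node $W$ *screens* the pair $U,V$ if $\sigma_{UV}\sigma_{WW}=\sigma_{UW}\sigma_{WV}$. Multiplying out shows that if one node screens all four cross pairs of a tetrad constraint, then the constraint holds.

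Given four distinct nodes, $W$ *feeds* one of them, $A$, if $W=A$ or if some linear child of $W$ is an ancestor of $A$ and of none of the other three.

**Lemma 2** *Suppose $AB\mid CD$ and $\sigma_{BD}\neq0$. If $W$ feeds $A$ and $C$, it screens all four cross pairs. Hence a node that feeds two members of a quartet screens all six of its pairs.*

### 4.2 Constraints on ancestors

**Lemma 3** *The members of a quartet are pairwise disjoint. The same holds for a regular set of four nodes with $AB\mid CD$ in which each side is a disjoint pair.*

**Lemma 4** *Let distinct observed nodes $U,V$ have latent parents $K,L$, possibly equal, with $\sigma_{KL}\neq0$. Then $\{U,V\}$ is regular and $\sigma_{KV}\neq0$.*

**Lemma 5** *In a fully correlated model, if four distinct observed nodes satisfy $AB\mid CD$, then each cross pair is disjoint.*

### 4.3 Constraints on common parents

Each rule of GMM applies to a regular set of six nodes $X_1,X_2,X_3,Y_1,Y_2,Y_3$. Each concludes that $X_1$ and $Y_1$ have no common latent parent. The premises are:

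- **CS1.** $\{X_1,Y_1,X_2,X_3\}$ and $\{X_1,Y_1,Y_2,Y_3\}$ are quartets, and $X_1Y_1\mid X_2Y_2$ fails.
- **CS2.** $X_1X_2\mid Y_1Y_2$, $X_1X_3\mid X_2Y_2$ and $Y_1Y_3\mid X_2Y_2$ hold, and $X_1Y_1\mid X_2Y_2$ fails.
- **CS3.** $\{X_1,Y_1,Y_2,Y_3\}$, $\{X_1,X_2,X_3,Y_2\}$ and $\{X_1,X_2,X_3,Y_3\}$ are quartets, and $X_1Y_3\mid X_2Y_2$ fails.

**Lemma 6** *CS1 is sound.*

**Lemma 7** *CS2 is sound under either of these conditions:*

*(i) $X_1,X_2$ are disjoint, $Y_1,Y_2$ are disjoint, $X_1$ is not an ancestor of $X_3$, and $Y_1$ is not an ancestor of $Y_3$;*

*(ii) the model is fully correlated.*

**Lemma 8** *CS3 is sound in linear models.*

GMM also restricts CS3 to linear models, and shows that it can fail in semilinear ones.

### 4.4 Algorithm

FindPattern acts on $\Sigma$ as follows. We merge some steps and correct a misprinted subscript in the last one.

1. Let $H$ be the complete graph on the observed nodes. Delete $U-V$ whenever $\{U,V\}$ is not regular.
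2. Delete $X_1-Y_1$ whenever CS1 applies. Optionally, do the same for CS2 or CS3 or both.
3. For each maximal clique of $H$, create a latent whose children are that clique.
4. Join two observed nodes by an undirected edge unless they lie in a set of four satisfying all three tetrad constraints.

Call a run *guarded* if it makes two further checks, both of which use only $\Sigma$:

- In Step 4, the set of four must be regular. This hypothesis is in GMM Lemma 1 but is missing from the printed algorithm.
- CS2, if used, requires each of the pairs $X_1X_2$, $X_1X_3$, $Y_1Y_2$, $Y_1Y_3$ to lie in some quartet.

**Theorem 1** *Let a model realize $\Sigma$, and run FindPattern, using CS3 only if the model is linear. If the model is fully correlated or the run is guarded, then (P1) and (P2) hold in the graph of the model.*

**Corollary 1 (GMM Theorem 4)** *The output of FindPattern, with any of the optional rules and without guards, is a generalized measurement pattern for $\mathcal C$.*

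By Section 3.2, Theorem 1 also applies with probability 1 to the generating graph, whatever its latent distribution. If some latents are uncorrelated, the guards matter.

**Proposition 1** *If either guard is omitted, the output can be wrong about a linear model that realizes $\Sigma$. In particular, GMM Lemma 4, which asserts that CS2 is sound in every linear model, is false as printed.*

## 5 Purification

BuildPureClusters starts from the output of FindPattern and keeps a chosen set of latents. It retains the observed nodes with exactly one parent in that set, and deletes an endpoint of each undirected edge. It then deletes nodes until $AB\mid CD$ holds for all distinct remaining nodes such that $A,B$ have the same parent. Childless latents are discarded. The output is *pure*: each observed node has one latent parent and no other neighbor.

**Theorem 2 (GMM Theorem 5 and Corollary 1)** *The output is an l-interpretation, meaning that its measurement model entails only constraints in $\mathcal C$. This holds even if Steps 2 and 3 of FindPattern are interrupted. After a complete run of the unguarded algorithm, the output is also a generalized measurement pattern.*

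GMM treats the last assertion as immediate. It needs an argument, because discarding a latent might separate two nodes that do share a parent. Appendix B supplies one.

For the generating graph, one should also delete an endpoint of each edge of $H$ that joins different clusters, as GMM's implementation does. Properties (P1) and (P2) are then inherited directly from Theorem 1.

## 6 Discussion and future work

The original proof of the claim about ancestors expands a tetrad difference, matches three families of terms, and then treats the possible orderings of the nodes. Here it follows from one choice of node and two derivatives. The same derivatives prove CS1, CS2 and CS3, so the Tetrad Representation Theorem is not needed. Lemma 7 and Proposition 1 also answer GMM's conjecture that CS2 is sound in semilinear models: it fails in general and holds when the model is fully correlated.

Two questions are left aside:

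- whether substitution in larger minors gives equally short rules for clusters with several latent parents;
- whether Lemma 2 has an approximate version that is useful for finite samples.

# Appendix

## A Proofs

For a linear node $Z$, let $t_{ZU}$ be the sum, over directed paths from $Z$ to $U$, of the product of the coefficients on the path, with $t_{ZZ}=1$. This is the total effect of path analysis (Wright, 1934). It is a nonzero polynomial exactly when $Z$ is an ancestor of $U$.

Unrolling the equations below $Z$ gives $U=t_{ZU}Z+U_0$. Neither $t_{ZU}$, nor $U_0$, nor any parent of $Z$ involves $\epsilon_Z$ or a coefficient $\lambda_{PZ}$. Hence

$$\frac{\partial\sigma_{UV}}{\partial\lambda_{PZ}}=t_{ZU}\sigma_{PV}+t_{ZV}\sigma_{PU},\qquad \frac{\partial\sigma_{UV}}{\partial\omega_Z}=t_{ZU}t_{ZV}.\tag{1}$$

Thus **$\omega_Z$ occurs in $\sigma_{UV}$ exactly when $Z$ is an ancestor of both $U$ and $V$.** A variable occurs in a nonzero product of polynomials exactly when it occurs in a factor.

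**Proof of Lemma 1.** By (1), differentiating $\sigma_{AC}\sigma_{BD}-\sigma_{AD}\sigma_{BC}=0$ in $\lambda_{PZ}$ gives

$$t_{ZA}\,(\sigma_{PC}\sigma_{BD}-\sigma_{PD}\sigma_{BC})=0,$$

and $t_{ZA}\neq0$. □

**Proof of Lemma 2.** A linear child of $W$ is not an ancestor of $W$. So Lemma 1 lets us put $W$ in place of $A$, of $C$, or of both:

$$AB\mid CD,\qquad WB\mid CD,\qquad AB\mid WD,\qquad WB\mid WD.$$

Consider the matrix of covariances with rows $A,B,W$ and columns $C,D,W$. The four constraints say that every $2\times2$ minor through the nonzero entry $\sigma_{BD}$ vanishes, so the matrix has rank one. Its minors through $\sigma_{WW}$ give the four screening equations. For a quartet, apply this to both $AB\mid CD$ and $AD\mid CB$. □

**Proof of Lemma 3.** Suppose some observed node $W$ is an ancestor of two members. Choose $W$ so that no proper descendant has this property. If $W$ is itself a member, take it as one of the two. Under either hypothesis the two are a cross pair of a valid constraint, so we may call them $A,C$, with $AB\mid CD$.

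Each child of $W$ is an ancestor of at most one member, so $W$ feeds $A$ and $C$. Lemma 2 gives $\rho_{BD.W}=0$ with $W\notin\{B,D\}$, contradicting regularity. □

**Proof of Lemma 4.** Set $\lambda_{KU}=\lambda_{LV}=1$, and set all other coefficients into observed nodes to zero. Then $\sigma_{UV}$ and $\sigma_{KV}$ become $\sigma_{KL}$. For any other observed $Z$, the numerator $\sigma_{UV}\sigma_{ZZ}-\sigma_{UZ}\sigma_{ZV}$ of $\rho_{UV.Z}$ becomes $\sigma_{KL}\omega_Z$. None of these is zero. □

**Proof of Lemma 5.** Otherwise choose an observed node $W$ and directed paths from it to the two sides, with least total length. Say they end at $A$ and $C$. By minimality they avoid $B$ and $D$. Set the coefficients of all other edges between observed nodes to zero. Lemma 4, applied to the smaller graph, gives $\sigma_{BD}\neq0$. So $\omega_W$ occurs in $\sigma_{AC}\sigma_{BD}$ but not in $\sigma_{AD}\sigma_{BC}$, a contradiction. □

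In the next three proofs we suppose that $X_1,Y_1$ have a common latent parent $L$, and derive the constraint that the rule requires to fail.

**Proof of Lemma 6.** By Lemma 3, $L$ feeds $X_1$ and $Y_1$ in both quartets. By Lemma 2 it screens every cross pair of $X_1Y_1\mid X_2Y_2$, so this constraint holds. □

**Proof of Lemma 7.** Put $v(U)=(\sigma_{UX_2},\sigma_{UY_2})$. Then $UV\mid X_2Y_2$ says that $v(U)$ and $v(V)$ are parallel over the field of rational functions. We first arrange that $v(L)\neq0$ and that

(∗) $X_1$ is an ancestor of none of $X_2,Y_2,X_3$, and $Y_1$ is an ancestor of none of $X_2,Y_2,Y_3$.

Under (i), Lemma 3 makes $X_1,X_2,Y_1,Y_2$ pairwise disjoint, which gives (∗). Among these four, $L$ feeds $X_1$ and $Y_1$. It therefore screens the correlated pair $X_2,Y_2$, so $v(L)\neq0$.

Under (ii), Lemma 4 gives $v(L)\neq0$, and Lemma 5 gives the parts of (∗) concerning $X_2,Y_2$. If $X_1$ is an ancestor of $X_3$, then $X_3$ is an ancestor of none of $X_1,X_2,Y_2$. In that case use Lemma 1 to replace $X_3$, in $X_1X_3\mid X_2Y_2$, by one of its latent parents, and call that parent $X_3$. Its vector is nonzero by Lemma 4. Treat $Y_3$ likewise.

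By (∗), Lemma 1 now gives $LX_3\mid X_2Y_2$ and $LY_3\mid X_2Y_2$. So each of the nonzero vectors

$$v(X_1),\quad v(X_3),\quad v(L),\quad v(Y_3),\quad v(Y_1)$$

is parallel to the next. Hence $X_1Y_1\mid X_2Y_2$. □

**Proof of Lemma 8.** By Lemmas 3 and 2, $L$ screens all pairs in $\{X_1,Y_1,Y_2,Y_3\}$. In particular,

$$\sigma_{Y_2Y_3}\sigma_{LL}=\sigma_{LY_2}\sigma_{LY_3}.$$

The model is linear, so $\omega_L$ is a parameter, and it occurs on the left. Thus $L$ is an ancestor of one of $Y_2,Y_3$. Call that node $Y$ and the other $Y'$, and let $Z$ be the child of $L$ on a path to $Y$.

Since $Z$ is not an ancestor of $L$, the parameter $\omega_Z$ occurs in no $\sigma_{LU}$, and hence in the covariance of no pair screened by $L$. So $Z$ is an ancestor of neither $X_1$ nor $Y'$.

Next, $Z$ cannot be an ancestor of exactly two members of a quartet, since $\omega_Z$ would then occur in just one of three equal products. The quartet $\{X_1,X_2,X_3,Y'\}$ shows that $Z$ is not an ancestor of both $X_2$ and $X_3$. The quartet $\{X_1,X_2,X_3,Y\}$ shows that it is not an ancestor of exactly one of them.

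So $L$ feeds $X_1$ and $Y$ in the latter quartet, and screens all its pairs. It also screens $X_2,Y'$, because

$$\sigma_{X_2Y'}=\frac{\sigma_{X_1Y'}\sigma_{X_2X_3}}{\sigma_{X_1X_3}}=\frac{\sigma_{X_2L}\sigma_{LY'}}{\sigma_{LL}}.$$

All cross pairs of $X_1Y_3\mid X_2Y_2$ are now screened, so this constraint holds. □

**Proof of Theorem 1.** The model realizes $\Sigma$, so each test on $\Sigma$ decides the corresponding polynomial identity.

Let $U,V$ have a common latent parent. Their edge survives Step 1 by Lemma 4, and Step 2 by Lemmas 6–8. In a guarded run, Lemma 3 supplies condition (i) of Lemma 7. The edge lies in a maximal clique, which proves (P1).

If Step 4 does not join $U,V$, they lie in a set of four satisfying all three tetrad constraints. This set is regular, by the guard or by Lemma 4. Lemma 3 gives (P2). □

**Proof of Corollary 1.** Every observed node lies in a maximal clique, so the output has the required form. Apply Theorem 1 to the saturated model of each member of $M(\mathcal C)$. □

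## B Counterexamples and purification

Nothing below is needed for the main theorem.

**Proof of Proposition 1.** For Step 4, give each of $A,B,C,D$ its own independent latent parent, and add $A\to B$. All three products of covariances are zero, so the unguarded step does not join $A$ and $B$.

For CS2, take independent latents $K,L,M$ and the edges

$$L\to X_1,X_2,Y_1,Y_2,Y_3;\qquad K\to X_1,X_2;\qquad M\to X_1,X_3;\qquad X_1\to X_3.$$

Each $Y_i$ is a multiple of $L$ plus its own error, so $X_1X_2\mid Y_1Y_2$ and $Y_1Y_3\mid X_2Y_2$. For $V\in\{X_2,Y_1,Y_2,Y_3\}$ we have $\sigma_{X_3V}=\lambda_{X_1X_3}\sigma_{X_1V}\neq0$, so $X_1X_3\mid X_2Y_2$. The constraint $X_1Y_1\mid X_2Y_2$ fails, since $\omega_K$ occurs in only one of its products.

Lemma 4 gives regularity for all pairs except the pairs $\{X_3,V\}$. For these,

$$\sigma_{X_3V}\sigma_{X_1X_1}-\sigma_{X_3X_1}\sigma_{X_1V}=-\lambda_{MX_1}\lambda_{MX_3}\omega_M\,\sigma_{X_1V}\neq0.$$

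Any other conditioning node $Z$ is childless, so the numerator of $\rho_{X_3V.Z}$ contains $\omega_Z$ with coefficient $\sigma_{X_3V}\neq0$. Thus CS2 applies, although $L$ is a parent of both $X_1$ and $Y_1$. □

For Theorem 2 we describe the constraints of a saturated model. A *source* of an observed node is a latent parent of one of its observed ancestors. A node with just one source is *simple*. Write $U\approx V$ if both are simple with the same source. Simple nodes with different sources are disjoint. A *triad* consists of three pairwise disjoint simple nodes with the same source.

**Lemma 9** *In a saturated model, distinct observed nodes satisfy $AB\mid CD$ if and only if all cross pairs are disjoint and either $A\approx B$ or $C\approx D$.*

This is a special case of trek separation, but a direct proof is short.

**Proof.** Suppose the cross pairs are disjoint and $A\approx B$. Then $A,B$ are multiples of one latent plus errors uncorrelated with $C,D$, so the constraint holds.

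Conversely, Lemma 5 gives disjointness. If $A\not\approx B$, the measurement model has node-disjoint paths from two latents to $A$ and $B$. This is clear if we can choose different latent parents for them. Otherwise they have the same sole latent parent $L$, and one has another source $K$. Follow a path from $K$ until it first meets $\{A,B\}$, and use the edge from $L$ to the other node.

If also $C\not\approx D$, choose such paths for $C,D$. By disjointness, no two of the four paths share an observed node. Give their edges coefficient 1 and all other edges into observed nodes coefficient 0. The constraint now says that a $2\times2$ minor vanishes on all positive definite matrices, which is false. □

**Proof of Theorem 2.** Apply Lemmas 4 and 9 to the saturated model of the output. It entails $AB\mid CD$ only when one side has a common parent, and the algorithm enforces those constraints. It entails no vanishing correlation or partial correlation, because the specialization in Lemma 4 makes all conditioning nodes uncorrelated with the pair. This proves the first two assertions.

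Deletions preserve (P2). For (P1), fix the saturated model of a member of $M(\mathcal C)$. Step 1 deletes no edge, by Lemma 4. By Lemma 9, each of the three splits of a quartet has a side related by $\approx$. Sides of different splits meet, so every quartet contains a triad.

In each rule, the cross pairs of the failing constraint are cross pairs of valid ones, and hence disjoint. So neither side of the failing constraint is related by $\approx$. Lemma 9 now gives two descriptions.

**(I)** *CS1 or CS3 deletes an edge only if its endpoints lie in triads with different sources, and CS1 applies to any two such triads.* For CS1, the triads are $\{X_2,X_3\}$ with one of $X_1,Y_1$, and $\{Y_2,Y_3\}$ with the other. For CS3, Lemma 8 adds $X_1\not\approx Y_1$, which forces the triads $\{Y_1,Y_2,Y_3\}$ and then $\{X_1,X_2,X_3\}$.

**(II)** *CS2 applies to six distinct nodes exactly when all of the following hold:*

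- $X_1\approx X_3$, $Y_1\approx Y_3$, $X_1\not\approx Y_1$ and $X_2\not\approx Y_2$;
- $X_1\approx X_2$ or $Y_1\approx Y_2$;
- each of $X_2,Y_2$ is disjoint from the other five nodes.

In particular, the endpoints of any deleted edge are simple and have different sources.

Suppose $U,V$ survive with different parents but share a latent parent in the model. They are adjacent in $H$ by Theorem 1. The retained maximal clique containing $U$ omits $V$, so some node $A$ is adjacent to $U$ but not to $V$. Likewise some $B$ is adjacent to $V$ but not to $U$. Thus all four nodes are simple, $U\approx V$, and neither $A$ nor $B$ has the source of $U$.

No undirected edge joins $U,V$, so they lie in a quartet. It contains a triad and $U\approx V$, so each of them lies in a triad. Since $A-U$ and $B-V$ remain in $H$, (I) shows that neither $A$ nor $B$ lies in a triad. Hence CS2 deleted both $A-V$ and $B-U$. In particular, $A\approx A'$ for some $A'\neq A$. By the symmetry of CS2, we may assume that $B-U$ was deleted with $(X_1,X_3,Y_1)=(B,B',U)$.

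In each of the following cases, (II) shows that CS2 would delete a remaining edge.

1. If $A\not\approx B$, use $(A,B,A')$ and a triad beginning with $U$ to delete $A-U$.
2. If $A\approx B$ and $A$ shares an observed ancestor $W$ with $X_2$ or $Y_2$, then $W\approx B$ and $W$ is disjoint from $B,B'$. Use $(B,W,B')$ and a triad beginning with $V$ to delete $B-V$.
3. If $A\approx B$ and $A$ is disjoint from $X_2,Y_2$, replace $(X_1,X_3)$ by $(A,B)$ to delete $A-U$.

Each case contradicts the completion of Step 2, so (P1) holds. □
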